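\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\ev}{\bm{\epsilon}}
\newcommand{\rv}{\bm{\rho}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hG}{\widehat{\Gamma}}
\DeclareMathOperator{\sr}{sr}

\title{Tight Inferential Privacy Guarantees under Total-Variation Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When records are correlated, an $\e$-differentially private mechanism can reveal more about one person than $\e$ suggests. Ghosh and Kleinberg bounded this \emph{inferential privacy} loss for pure differential privacy, assuming that the prior has small multiplicative influences. That assumption rules out hard constraints, and it fails for the Beta--Bernoulli model of a rare trait. We prove a more general bound, which implies theirs with half the constant and also applies when the influences are small only in total variation.

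Suppose that each record has total-variation influence at most $\alpha<1$ on all the others combined. We show that the worst inferential privacy loss, over all such priors of all sizes and all $\e$-differentially private mechanisms, is exactly
\[
\e+\ln\frac{1-\alpha}{1-\alpha e^{\e}}\qquad\text{for }\e<\ln(1/\alpha).
\]
For $n$ individuals it is $\Theta(\log n)$ at $\e=\ln(1/\alpha)$ and $\Theta(n)$ beyond. We also answer the question of Ghosh and Kleinberg about $(\e,\delta)$-privacy: the same bound holds, with $\delta$ multiplied by the optimal factor $1/(1-\alpha e^\e)$. Finally, any linear bound for pure differential privacy carries over to Gaussian differential privacy with the same constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy~\cite{DMNS} limits the effect of changing one record while all other records stay fixed. An observer who believes the records to be correlated reasons differently: a change in one person's data would come with changes in the data of others, and the mechanism responds to all of them. A regulator who fixes a privacy budget $\e$, but has no say in the choice of algorithm, therefore needs to know how much such an observer can learn from the worst algorithm that meets the budget.

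\paragraph{Inferential privacy.}
Ghosh and Kleinberg~\cite{GK} studied this question for the \emph{inferential privacy} parameter $\nu_a$, the largest change in the log-odds between two values of individual $a$'s record that the output can cause. With $n$ individuals, the worst case ranges from $\e$ for independent records to $n\e$ for identical ones. Their general theorem~\cite[Theorem 4.2]{GK} uses a matrix $\Gamma=(\gamma_{ij})$, where $e^{2\gamma_{ij}}$ is the largest \emph{factor} by which a change in record $j$ can alter a conditional probability for record $i$. If $\Gamma$ has spectral norm less than $1$, then a mechanism with individual privacy parameters $\ev=(\e_1,\dots,\e_n)$ satisfies
\begin{equation}\label{eq:GK}
\nu_a\le 2\big((I-\Gamma)^{-1}\ev\big)_a .
\end{equation}
This hypothesis is modeled on Dobrushin's uniqueness condition~\cite{Dob68,Dob70}, but it is much more demanding, because Dobrushin measures influence by \emph{differences} of probabilities. Since the conclusion concerns ratios, it is natural to suspect that the hypothesis must do so too. We show that it need not.

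\paragraph{A rare trait.}
Let the prevalence $\theta$ of a trait have the distribution $\mathrm{Beta}(1,n-2)$, and let each of $n$ people have the trait independently with probability $\theta$. If $k$ of the others have it, the last person has it with probability $(k+1)/(2n-2)$. One record can thus double a conditional probability. The norm of $\Gamma$ grows linearly in $n$, and \eqref{eq:GK} does not apply. Yet one record moves each conditional probability by only $1/(2n-2)$, for a total of $1/2$. Our results show that every $0.1$-differentially private mechanism has $\nu_a<0.22$ under this prior, whatever the value of $n$.

\paragraph{Our results.}
The main result, Theorem~\ref{thm:main}, bounds $\nu_a$ in terms of \emph{tilted influences}. These are Dobrushin's coefficients, computed after a Bayesian update whose strength is limited by the privacy budget. The theorem allows any finite alphabets, interactions of any order, unbounded degrees and databases of probability zero. Under the hypothesis of~\eqref{eq:GK} it removes the factor $2$ and replaces $\gamma_{ij}$ by $\tanh\gamma_{ij}$. More importantly, it gives a bound whenever Dobrushin's own influence matrix has spectral radius less than $e^{-\e}$ (Corollary~\ref{cor:two}).

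The latter bound is sharp. Consider the priors in which each record has total-variation influence at most $\alpha<1$ on the others combined. Theorem~\ref{thm:DS} shows that the worst case over this class is exactly
\[
\nu^*(\alpha,\e)=\e+\ln\frac{1-\alpha}{1-\alpha e^\e}
\]
when $\e<\ln(1/\alpha)$, and that it is unbounded otherwise. Equivalently, $e^{\nu^*}=\mathbb{E}[e^{\e G}]$, where $G\ge1$ is geometric with mean $1/(1-\alpha)$. The worst case is approached by a rare trait and a count released with Laplace noise. A regulator who wants $\nu$-inferential privacy against the whole class should therefore require
\[
\e\le \nu-\ln(1-\alpha+\alpha e^{\nu}),
\]
and no larger budget suffices.

Ghosh and Kleinberg left open the extension of their analysis to $(\e,\delta)$-privacy. Theorem~\ref{thm:approx} supplies it, with optimal parameters for the class above. Theorem~\ref{thm:gauss} treats Gaussian differential privacy and its analogues for other log-concave noise. In particular, our improved form of~\eqref{eq:GK} holds with Gaussian parameters on both sides.

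\paragraph{Techniques.}
Let $p(x)$ be the probability of some set of outcomes on database $x$. If $\ln p$ is a sum of functions of single records, the posterior is the prior with an external field added, and Dobrushin's theory can be applied to it. A general mechanism, however, creates interactions of every order, and the posterior need not satisfy Dobrushin's condition. We therefore work with the prior throughout.

As in~\cite{Dob70,Follmer,Kunsch,GK}, we modify a test function one coordinate at a time and track its Lipschitz constants. Those proofs average a coordinate out. We instead use a nonlinear operator, built from the level sets of the function, that lowers one Lipschitz constant of $\ln p$ by any chosen amount and preserves the conditional expectations of $p$. The cost to the other constants is an integral of tilted influences. Applying the operator in small steps, at rates given by a linear system, we drive every constant except the $a$-th to zero along a straight line. The constant that accumulates at $a$ bounds $\nu_a$.

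\paragraph{Related work.}
The closest work is~\cite{GK}, from which we take the problem, the use of Lipschitz constants of logarithms, and the noisy sum as the candidate worst mechanism. That paper also gives an exact formula for positively affiliated binary priors, which is sharper than ours where it applies. Kasiviswanathan and Smith~\cite{KS} gave a Bayesian interpretation of $(\e,\delta)$-privacy that covers independent records.

Inferential privacy is an instance of Pufferfish privacy~\cite{KM} and is closely related to Bayesian differential privacy~\cite{YSN}. Song, Wang and Chaudhuri~\cite{SWC} and Pierquin et al.~\cite{PBTB} calibrate additive noise to a given query and prior. Lange et al.~\cite{Lange} bound the leakage of differentially private mechanisms for Gaussian and Markov chain priors. Bai et al.~\cite{Bai}, extending the Markov quilts of~\cite{SWC}, give a translation for general priors. It covers some records by group privacy and pays for the worst likelihood ratio carried by the rest. In the example above, $k$ other records can carry a likelihood ratio of $k+1$, so bounds of this type grow with $n$.

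The condition on the total influence \emph{of} a record goes back to Dobrushin and Shlosman~\cite{DS}; see~\cite{Hayes,DGJ} for spectral versions. Comparison theorems~\cite{Dob70,Follmer,RvH}, and the proofs that these conditions imply spectral independence~\cite{Blanca,Liu}, control differences of expectations. They yield the derivative of our bounds at $\e=0$, but not a ratio bound at fixed $\e$ that is uniform in $n$. Caputo, M\"unch and Salez~\cite{CMS} preserve the Lipschitz constant of a logarithm along a Markov chain under a sectional curvature assumption, which we do not make. The hyperbolic tangent in Lemma~\ref{lem:compare} is Birkhoff's contraction coefficient~\cite{Birkhoff}, and our operator is a Choquet integral~\cite{Choquet}.

\section{Defining the Privacy Guarantees}\label{sec:def}

Individual $i\in[n]$ holds a record $x_i$ in a finite set $X_i$. The prior $\mu$ is a distribution on the set of databases $\X=X_1\times\dots\times X_n$. We write $x_{-i}$ for $x$ without its $i$-th entry, and $x\sim_i x'$ if $x_{-i}=x'_{-i}$. A mechanism $\M$ is a randomized map defined on all of $\X$. For a set $S$ of outcomes, let $p_S(x)=\Pr(\M(x)\in S)$. Inequalities between vectors or matrices are entrywise, $\one$ is the all-ones vector, and $\sr$ denotes spectral radius.

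\paragraph{Differential privacy.}
The mechanism is \emph{$\ev$-differentially private} if $p_S(x)\le e^{\e_i}p_S(x')$ for all $S$, all $i$ and all $x\sim_i x'$. A scalar $\e$ stands for $\ev=\e\one$. The mechanism is \emph{$(\e,\delta)$-differentially private} if $p_S(x)\le e^\e p_S(x')+\delta$ for all such $S,x,x'$.

\paragraph{Inferential privacy.}
Fix an individual $a$. Given values $z_0,z_1\in X_a$ of positive probability, let $\mu^0$ and $\mu^1$ be the laws of the database conditioned on $x_a=z_0$ and on $x_a=z_1$. We write $\mu^k(f)$ for the expectation of $f$ under $\mu^k$.

\begin{definition}
The mechanism is \emph{$(\nu,\delta')$-inferentially private} for $a$ if $\mu^1(p_S)\le e^\nu\mu^0(p_S)+\delta'$ for all $S,z_0,z_1$. Its parameter $\nu_a$ is the least $\nu$ for which this holds with $\delta'=0$.
\end{definition}

By Bayes' rule, $\nu_a$ is the largest possible change in log-odds, as in~\cite{GK}.

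\paragraph{The worst mechanism.}
For $\rv\in[0,\infty)^n$, let $\Lambda(\rv)$ be the set of functions $f:\X\to(0,\infty)$ with $f(x)\le e^{\rho_i}f(x')$ whenever $x\sim_i x'$. Define
\[
N_a(\rv)=\sup\Big\{\ln\frac{\mu^1(f)}{\mu^0(f)}\ :\ f\in\Lambda(\rv),\ z_0,z_1\Big\}.
\]
If $\M$ is $\ev$-differentially private, each $p_S$ either vanishes identically or lies in $\Lambda(\ev)$. Conversely, any $f\in\Lambda(\ev)$ scaled to be at most $1/2$ is an outcome probability of an $\ev$-differentially private mechanism with two outcomes. So $N_a(\ev)$ is the supremum of $\nu_a$ over $\ev$-differentially private mechanisms. The function $N_a$ is nondecreasing in each coordinate. Changing one record at a time shows that
\begin{equation}\label{eq:group}
N_a(\rv)\le\sum_{i=1}^n\rho_i .
\end{equation}

\section{Distributions with Bounded Tilted Influence}\label{sec:tilted}

For each $i$ and $x$, let $\mu_i(\cdot\mid x)$ be a distribution on $X_i$ that depends only on $x_{-i}$, and that equals the conditional law of $x_i$ whenever $x_{-i}$ has positive probability. When $x_{-i}$ has probability zero the choice is free, and our results hold for every choice.

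An event of probability $p$ that receives evidence of likelihood ratio $e^s$ has posterior probability
\[
T_s(p)=\frac{e^sp}{1+(e^s-1)p}.
\]

\begin{definition}\label{def:tilt}
For $s\ge0$, the \emph{tilted influence} of $j$ on $i$ is
\[
c_{ij}(s)=\max\Big\{\big|T_s(\mu_i(A\mid x))-T_s(\mu_i(A\mid x'))\big|\ :\ A\subseteq X_i,\ x\sim_j x'\Big\}.
\]
In particular $c_{ii}(s)=0$. The numbers $d_{ij}=c_{ij}(0)$ form \emph{Dobrushin's matrix} $D$.
\end{definition}

The multiplicative influences of~\cite{GK} are defined by
\[
e^{2\gamma_{ij}}=\max\Big\{\frac{\mu_i(A\mid x)}{\mu_i(A\mid x')}\ :\ \emptyset\ne A\subseteq X_i,\ x\sim_jx'\Big\},
\]
once values that never occur have been deleted from each $X_i$. If they are finite, the support of $\mu_i(\cdot\mid x)$ does not depend on $x$, so $\mu$ has full support. We assume full support in statements that involve $\Gamma$, and only there. Let $\hG=(\tanh\gamma_{ij})$.

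\begin{lemma}\label{lem:compare}
For all $s\ge0$ we have $c_{ij}(s)\le e^s d_{ij}$ and $c_{ij}(s)\le\tanh\gamma_{ji}$.
\end{lemma}

\begin{proof}
The first bound holds because $0\le T_s'(p)\le e^s$ on $[0,1]$. For the second, let $i\ne j$ and $x\sim_jx'$, and put $y=x_j$ and $y'=x'_j$. For $z,z'\in X_i$, write $\mu_j(\cdot\mid z)$ for the conditional law of record $j$ when record $i$ is $z$ and the remaining records are as in $x$. Then
\[
\frac{\mu_i(z\mid x)\,\mu_i(z'\mid x')}{\mu_i(z'\mid x)\,\mu_i(z\mid x')}
=\frac{\mu_j(y\mid z)}{\mu_j(y\mid z')}\cdot\frac{\mu_j(y'\mid z')}{\mu_j(y'\mid z)}\le e^{4\gamma_{ji}},
\]
since the first two expressions equal the same cross-ratio of four values of $\mu$. Clear denominators and sum over $z\in A$ and $z'\notin A$. This shows that the log-odds of $A$ under $\mu_i(\cdot\mid x)$ and $\mu_i(\cdot\mid x')$ differ by at most $4\gamma_{ji}$. The map $T_s$ adds $s$ to both log-odds. Finally, two probabilities whose log-odds differ by at most $4\gamma$ differ by at most $\tanh\gamma$, the extreme case being log-odds $\pm2\gamma$.
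\end{proof}

\begin{theorem}\label{thm:main}
Fix a prior $\mu$, an individual $a$ and $\ev\in[0,\infty)^n$. For $t\in[0,1]$, let $C(t)$ be the $n\times n$ matrix whose row $a$ is zero and whose other entries are $C(t)_{ij}=c_{ij}(t\e_i)$. If $\sr C(t)<1$ for all $t\in[0,1]$, then every $\ev$-differentially private mechanism satisfies
\begin{equation}\label{eq:main}
\nu_a\le N_a(\ev)\le\int_0^1\sum_{i=1}^n\e_i\big((I-C(t))^{-1}\big)_{ia}\,dt .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The key step is Lemma~\ref{lem:step}. For $i\ne a$, it says that $N_a(\rv)$ does not decrease if we lower $\rho_i$ to $r$ and raise every other $\rho_j$ by $\int_r^{\rho_i}c_{ij}(s)\,ds$. Suppose that $\rho_i=t\e_i$ for all $i\ne a$, and lower each of these coordinates at rate $v_i$, where $v^{\top}=\ev^\top(I-C(t))^{-1}$. Each coordinate $j\neq a$ then falls at the net rate $\e_j$, while coordinate $a$ rises at rate $v_a-\e_a$. As $t$ goes from $1$ to $0$, we reach a vector whose only nonzero entry is $\int_0^1v_a\,dt$, and \eqref{eq:group} applies. Appendix~\ref{app:main} contains the complete proof.
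\end{proof}

\begin{corollary}\label{cor:two}
\leavevmode
\begin{enumerate}
\item[(a)] If $\sr\hG<1$, then $N_a(\ev)\le\big((I-\hG)^{-1}\ev\big)_a$ for every $\ev$. In particular, if $\Gamma$ has spectral norm less than $1$, then $N_a(\ev)\le\big((I-\Gamma)^{-1}\ev\big)_a$.
\item[(b)] If $e^\e\sr D<1$, then
\[
N_a(\e\one)\le\e+\sum_{k\ge1}\frac{e^{k\e}-1}{k}\sum_{i=1}^n(D^k)_{ia}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:compare} gives $C(t)\le\hG^\top\le\Gamma^\top$ in case (a), and $C(t)\le e^{t\e}D$ in case (b). The spectral radius is monotone on nonnegative matrices and is at most the spectral norm, so Theorem~\ref{thm:main} applies. Expand the inverse in~\eqref{eq:main} as a power series and bound it term by term. In case (b), use $\int_0^1\e e^{kt\e}\,dt=(e^{k\e}-1)/k$.
\end{proof}

Part (a) improves~\eqref{eq:GK} by a factor of at least $2$ whenever the latter applies, and it is an equality for independent records. Part (b) covers priors for which $\Gamma$ is arbitrarily large or infinite. We examine it next.

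\section{Dobrushin--Shlosman Distributions}\label{sec:DS}

\begin{definition}
For $0<\alpha<1$, let $\DS_n(\alpha)$ be the class of priors on $n$ individuals, over any finite alphabets, such that $\sum_i d_{ij}\le\alpha$ for every $j$. Let $\nu^*_n(\alpha,\e)$ be the supremum of $N_a(\e\one)$ over all $\mu\in\DS_n(\alpha)$ and all $a$.
\end{definition}

The class contains priors with hard constraints. For instance, a uniformly random proper $q$-coloring of a graph of maximum degree $\Delta$ has $d_{ij}\le1/(q-\Delta)$ on edges and $d_{ij}=0$ elsewhere. When $q>2\Delta$ it belongs to the class with $\alpha=\Delta/(q-\Delta)$.

\begin{theorem}\label{thm:DS}
Fix $0<\alpha<1$ and $\e>0$.
\begin{enumerate}
\item[(a)] If $\e<\ln(1/\alpha)$, then for every $n$,
\[
\nu^*_n(\alpha,\e)\le\nu^*(\alpha,\e):=\e+\ln\frac{1-\alpha}{1-\alpha e^\e},
\]
and $\nu_n^*(\alpha,\e)\to\nu^*(\alpha,\e)$ as $n\to\infty$.
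\item[(b)] If $\e=\ln(1/\alpha)$, then $\frac12\ln n-O(1)\le\nu^*_n(\alpha,\e)\le\ln n+O(1)$.
\item[(c)] If $\e>\ln(1/\alpha)$, then $\nu^*_n(\alpha,\e)=\Theta(n)$.
\end{enumerate}
\end{theorem}

The lower bounds all come from one family of priors.

\begin{lemma}\label{lem:beta}
Let $m=n-1\ge1$, $L=m(1-\alpha)/\alpha$ and $0<\eta<L$. Draw $\theta\sim\mathrm{Beta}(\eta,L-\eta)$, and given $\theta$ let the records be independent bits with mean $\theta$. This prior lies in $\DS_n(\alpha)$. Let $K=\sum_{j\ne a}x_j$. As $\eta\to0$,
\[
\Pr(K=0\mid x_a=0)\to1,\qquad \Pr(K=k\mid x_a=1)\to w_k\quad(0\le k\le m),
\]
where $w_k\ge(1-\alpha)\alpha^k(1-k/m)^k$.
\end{lemma}

\begin{proof}
We have $\mu_i(1\mid x)=(\eta+\sum_{j\ne i}x_j)/(L+m)$ and $L+m=m/\alpha$. Hence $d_{ij}=\alpha/m$ for all $i\ne j$. Given $x_a=0$, the law of $\theta$ is $\mathrm{Beta}(\eta,L+1-\eta)$, which concentrates at $0$. Given $x_a=1$, it tends to $\mathrm{Beta}(1,L)$. Thus $w_k=\binom mk \mathrm{B}(1+k,L+m-k)/\mathrm{B}(1,L)$, where $\mathrm{B}$ is the beta function. It follows that
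\[
w_0=\frac{L}{L+m}=1-\alpha,\qquad
\frac{w_{k+1}}{w_k}=\frac{m-k}{L+m-k-1}\ge\alpha\Big(1-\frac km\Big)\quad(k<m).
\]
Multiplying these ratios gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DS}]
We start with the upper bounds. The column sums of $D^k$ are at most $\alpha^k$, so $\sr D\le\alpha$. If $\alpha e^\e<1$, Corollary~\ref{cor:two}(b) gives
\[
N_a(\e\one)\le\e+\sum_{k\ge1}\frac{(\alpha e^\e)^k-\alpha^k}{k}=\nu^*(\alpha,\e).
\]
If $\alpha e^\e=1$, write $f\in\Lambda(\e\one)$ as $f^{1-1/n}f^{1/n}$. The first factor lies in $\Lambda((1-1/n)\e\one)$, and any two values of the second have ratio at most $e^\e$. Hence
\[
N_a(\e\one)\le\e+\nu^*\big(\alpha,(1-\tfrac1n)\e\big)\le2\e+\ln\frac{1-\alpha}{1-e^{-\e/n}}=\ln n+O(1).
\]
The upper bound in (c) is~\eqref{eq:group}.

For the lower bounds, take the prior of Lemma~\ref{lem:beta} and release $\sum_ix_i$ plus Laplace noise of scale $1/\e$. For $S=[n,\infty)$, the function $p_S(x)$ is proportional to $e^{\e\sum_ix_i}$. Taking $z_0=0$ and $z_1=1$ and letting $\eta\to0$, we get
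\begin{equation}\label{eq:lower}
e^{\nu^*_n(\alpha,\e)}\ \ge\ e^\e\sum_{k=0}^mw_ke^{\e k}\ \ge\ (1-\alpha)e^\e\sum_{k=0}^m\Big(\alpha e^\e\big(1-\tfrac km\big)\Big)^k .
\end{equation}
In case (a), the right side converges to $(1-\alpha)e^\e/(1-\alpha e^\e)$ by dominated convergence. In case (b), each term with $k\le\sqrt{m/2}$ is at least $1-k^2/m\ge1/2$. In case (c), choose $\beta\in(0,1)$ with $\alpha e^\e(1-\beta)>1$. The term $k=\lfloor\beta m\rfloor$ is then exponentially large in $n$.
\end{proof}

\begin{remark}
The direction of influence matters: a bound on the \emph{row} sums of $D$ is not enough. Let $x_a$ be a bit with mean $\eta$. Given $x_a$, let the other records be independent bits with mean $(1+\alpha x_a)/2$. Each row other than $a$ sums to $\alpha/2$, and row $a$ tends to zero as $\eta\to0$. Yet the noisy sum has $\nu_a\ge\e+(n-1)\ln(1+\alpha\tanh(\e/2))$.
\end{remark}

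\begin{remark}
Conditioning on some records does not increase any influence among the others. The upper bounds of Corollary~\ref{cor:two} and Theorem~\ref{thm:DS} therefore also hold against an observer who knows any set of records other than $a$'s, as Bayesian differential privacy~\cite{YSN} requires.
\end{remark}

\begin{remark}
A weaker guarantee survives above the threshold. Let $\M$ be $\e$-differentially private and $\mu\in\DS_n(\alpha)$, and choose $r\in(0,1]$ with $\alpha e^{r\e}<1$. Applying part (a) to $p_S^r$, and then Jensen's inequality, gives
\[
\mu^1(p_S)\le\mu^1(p_S^r)\le e^{\nu^*(\alpha,r\e)}\mu^0(p_S)^r .
\]
So for every $\delta'>0$, the mechanism is $(\nu,\delta')$-inferentially private for some $\nu$ that does not depend on $n$.
\end{remark}

\section{Approximate and Gaussian Privacy}\label{sec:relaxed}

The bounds on $N_a$ apply to all functions in $\Lambda(\ev)$, whether or not they are outcome probabilities. This lets us handle relaxed privacy notions by transforming $p_S$. For $(\e,\delta)$-privacy a shift is enough; it is the shift that underlies the usual group privacy bound.

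\begin{theorem}\label{thm:approx}
Let $\e,\delta>0$, and let $\M$ be $(\e,\delta)$-differentially private.
\begin{enumerate}
\item[(a)] For any prior and any $\nu\ge N_a(\e\one)$, the mechanism is $\big(\nu,\ \delta\,\frac{e^\nu-1}{e^\e-1}\big)$-inferentially private for $a$.
\item[(b)] If $\mu\in\DS_n(\alpha)$ and $\alpha e^\e<1$, it is $\big(\nu^*(\alpha,\e),\ \frac{\delta}{1-\alpha e^\e}\big)$-inferentially private for every individual.
\item[(c)] The factor in (b) is optimal. Let $\alpha e^\e<1$, and suppose that $(\e,\delta)$-differential privacy implies $(\nu,B\delta)$-inferential privacy on $\DS_n(\alpha)$ for all $n$ and $\delta$, with some $\nu=\nu(n,\delta)<\infty$. Then $B\ge1/(1-\alpha e^\e)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b=\delta/(e^\e-1)$. For $x\sim_ix'$ we have $p_S(x)+b\le e^\e(p_S(x')+b)$, so $p_S+b\in\Lambda(\e\one)$. Therefore $\mu^1(p_S)+b\le e^\nu(\mu^0(p_S)+b)$, which is (a). Part (b) follows from Theorem~\ref{thm:DS} and the identity
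\begin{equation}\label{eq:factor}
\frac{e^{\nu^*(\alpha,\e)}-1}{e^\e-1}=\frac1{1-\alpha e^\e}.
\end{equation}

For (c), consider the two-outcome mechanism on bits whose first outcome has probability
\[
p(x)=\min\big\{\tfrac12,\ b\big(e^{\e\sum_ix_i}-1\big)\big\}.
\]
If $p\le p'$ are its values on two adjacent databases, then $p'\le e^\e p+\delta$. Since $p\le\frac12\le1-p'$, we also have $1-p\le1-p'+(e^\e-1)p+\delta\le e^\e(1-p')+\delta$. So the mechanism is $(\e,\delta)$-differentially private.

Use the prior of Lemma~\ref{lem:beta}, with $n$ fixed and $\delta$ so small that $be^{\e n}\le1/2$. As $\eta\to0$, we have $\mu^0(p)\to0$ and $\mu^1(p)\to b\,(e^\e\sum_kw_ke^{\e k}-1)$. Hence
\[
B\ge\frac{e^\e\sum_kw_ke^{\e k}-1}{e^\e-1}.
\]
Now let $n\to\infty$, and use~\eqref{eq:lower} and~\eqref{eq:factor}.
\end{proof}

\begin{definition}
Let $H$ be a distribution function with a positive log-concave density on $\R$, and put $H^{-1}(0)=-\infty$ and $H^{-1}(1)=\infty$. A mechanism is \emph{$(H,\ev)$-private} if $H^{-1}(p_S(x))\le H^{-1}(p_S(x'))+\e_i$ for all $S$, all $i$ and all $x\sim_ix'$. It is \emph{$(H,\kappa)$-inferentially private} for $a$ if $H^{-1}(\mu^1(p_S))\le H^{-1}(\mu^0(p_S))+\kappa$ for all $S,z_0,z_1$.
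\end{definition}

When $H$ is the standard normal distribution function $\Phi$, the first notion is the Gaussian differential privacy of Dong, Roth and Su~\cite{DRS}.

\begin{theorem}\label{thm:gauss}
For any prior, let $\kappa_a(\ev)=\sup_{t>0}N_a(t\ev)/t$.
\begin{enumerate}
\item[(a)] Every $(H,\ev)$-private mechanism is $(H,\kappa_a(\ev))$-inferentially private for $a$. If $\sr\hG<1$, then $\kappa_a(\ev)\le((I-\hG)^{-1}\ev)_a$.
\item[(b)] If $(\Phi,t\ev)$-privacy implies $(\Phi,t\kappa)$-inferential privacy for $a$ for all $t>0$, then $\kappa\ge\kappa_a(\ev)$.
\end{enumerate}
\end{theorem}

Thus, for every prior, the best linear conversion for Gaussian privacy has the same constant as the best linear conversion for pure privacy. The proof, in Appendix~\ref{app:gauss}, compares the density of $H$ with the exponential function that agrees with it at two suitable points.

\section{Conclusion}

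Small influence in total variation is enough to turn a differential privacy guarantee into an inferential one. What is lost by weakening the multiplicative hypothesis is a cap on the budget, and we have located that cap exactly. One small gap remains, namely the constant in Theorem~\ref{thm:DS}(b). Two broader questions are also open.

\medskip\noindent
\textbf{Blocks of records.} Our bounds are sharp for the class $\DS_n(\alpha)$, but not for each prior in it, and conditions on single records fail in the presence of small, strongly correlated groups. Is there a version of Theorem~\ref{thm:main} for blocks, in the spirit of~\cite{RvH}, with equally sharp constants?

\medskip\noindent
\textbf{The full trade-off.} Theorem~\ref{thm:approx} identifies the best $\delta'$ to first order in $\delta$. What is the set of all pairs $(\nu,\delta')$ guaranteed on $\DS_n(\alpha)$, particularly when $\e>\ln(1/\alpha)$?

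\appendix

\section{Appendix to \S\ref{sec:tilted}: Distributions with Bounded Tilted Influence}\label{app:main}

We first construct the operator that lowers one Lipschitz constant, and then iterate it.

\subsection{Compressing one coordinate}

For a function $\phi$ with two values in ratio $e^R$, there is only one way to reduce the ratio to $e^r$ while keeping the mean and the order of the values. The next lemma extends this operation to all functions through their level sets.

\begin{lemma}\label{lem:compress}
Let $Y$ be a finite set and let $0\le r<R$. To each distribution $P$ on $Y$ one can associate a map $Q_P$, from positive functions on $Y$ to real functions on $Y$, with the following properties.
\begin{enumerate}
\item[(i)] $P(Q_P\phi)=P(\phi)$.
\item[(ii)] If $\phi\le\beta\phi'$ for a constant $\beta>0$, then $Q_P\phi\le\beta\,Q_P\phi'$.
\item[(iii)] If $\max\phi\le e^R\min\phi$, then $Q_P\phi$ is positive and $\max Q_P\phi\le e^r\min Q_P\phi$.
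\item[(iv)] If $\max\phi\le e^R\min\phi$, then for any two distributions $P,P'$,
\[
Q_P\phi\le\exp\Big(\int_r^R\max_{A\subseteq Y}\big|T_s(P(A))-T_s(P'(A))\big|\,ds\Big)\,Q_{P'}\phi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\frac{d}{ds}\ln(1+(e^s-1)p)=T_s(p)$, we have
\begin{equation}\label{eq:ell}
\ell(p):=\frac{1+(e^R-1)p}{1+(e^r-1)p}=\exp\int_r^RT_s(p)\,ds .
\end{equation}
In particular, $\ell$ is increasing on $[0,1]$. For $A\subseteq Y$, define a function on $Y$ by
\[
g_{P,A}=\ell(P(A))\,\big(1+(e^r-1)\one_A\big),
\]
where $\one_A$ is the indicator of $A$. This function is pointwise nondecreasing in $A$, and
\[
g_{P,\emptyset}=1,\qquad g_{P,Y}=e^R,\qquad P(g_{P,A})=1+(e^R-1)P(A).
\]
Define
\[
Q_P\phi=\frac1{e^R-1}\int_0^\infty\big(g_{P,\{\phi>u\}}-1\big)\,du .
\]
The integrand vanishes for $u\ge\max\phi$. Taking expectations gives $P(Q_P\phi)=\int_0^\infty P(\phi>u)\,du=P(\phi)$, which is (i). The map $Q_P$ is monotone because $g_{P,A}$ is monotone in $A$. A change of variables shows that $Q_P(\beta\phi)=\beta Q_P\phi$. These two facts give (ii).

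Now let $\phi_*=\min\phi$ and suppose that $\max\phi\le e^R\phi_*$. The range $u<\phi_*$ contributes $\phi_*$ to $Q_P\phi$, and the range $u\ge e^R\phi_*$ contributes nothing. On the remaining range, the term $-1$ contributes $-\phi_*$. Therefore
\begin{equation}\label{eq:layers}
Q_P\phi=\frac1{e^R-1}\int_{\phi_*}^{e^R\phi_*}g_{P,\{\phi>u\}}\,du .
\end{equation}
Each $g_{P,A}$ is positive and satisfies $g_{P,A}(y)\le e^rg_{P,A}(y')$ for all $y,y'\in Y$, so \eqref{eq:layers} gives (iii). The ratio $g_{P,A}/g_{P',A}$ is the constant $\ell(P(A))/\ell(P'(A))$. By~\eqref{eq:ell}, this is at most the factor in (iv) for every $A$, so \eqref{eq:layers} gives (iv) as well.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\rv\in[0,\infty)^n$, $i\ne a$ and $0\le r<\rho_i$. Define $\rv'$ by
\[
\rho'_i=r,\qquad \rho'_j=\rho_j+\int_r^{\rho_i}c_{ij}(s)\,ds\quad(j\ne i).
\]
Then $N_a(\rv)\le N_a(\rv')$.
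\end{lemma}

\begin{proof}
Let $f\in\Lambda(\rv)$. Use Lemma~\ref{lem:compress} with $Y=X_i$ and $R=\rho_i$ to define a function $\tilde f$ on $\X$ by
\[
\tilde f(\cdot,x_{-i})=Q_{\mu_i(\cdot\mid x)}\,f(\cdot,x_{-i}).
\]
By (iii), $\tilde f$ is positive and changes by a factor of at most $e^r$ when record $i$ changes.

Next let $j\ne i$ and $x\sim_jx'$. Put $\phi=f(\cdot,x_{-i})$, $\phi'=f(\cdot,x'_{-i})$, $P=\mu_i(\cdot\mid x)$ and $P'=\mu_i(\cdot\mid x')$. Then $\phi\le e^{\rho_j}\phi'$, so (ii) and (iv) give
\[
Q_P\phi\le e^{\rho_j}Q_P\phi'\le e^{\rho'_j}Q_{P'}\phi' .
\]
Evaluating at $x_i=x_i'$ gives $\tilde f(x)\le e^{\rho_j'}\tilde f(x')$. Hence $\tilde f\in\Lambda(\rv')$.

By (i), $f$ and $\tilde f$ have the same conditional expectation given $x_{-i}$ under $\mu$. Since $i\ne a$, they have the same conditional expectation given $x_a$. Thus $\mu^1(f)/\mu^0(f)=\mu^1(\tilde f)/\mu^0(\tilde f)\le e^{N_a(\rv')}$.
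\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Each $c_{ij}$ takes values in $[0,1]$. It is also $1$-Lipschitz in $s$, because $\partial_sT_s(p)=T_s(p)(1-T_s(p))\in[0,\frac14]$. By compactness of $[0,1]$ and continuity of the spectral radius, the hypothesis of the theorem persists under a small increase of $\ev$, and the integral in~\eqref{eq:main} varies continuously. As $N_a$ is nondecreasing, we may assume that every $\e_i$ is positive.

Fix $\zeta\in(0,1)$ and let
\[
v(t)^\top=(\ev+\zeta\one)^\top(I-C(t))^{-1}.
\]
The inverse equals $\sum_{k\ge0}C(t)^k$, so the entries of $v(t)$ are positive. They are continuous on $[0,1]$, and hence bounded by some number $V$. They satisfy
\begin{equation}\label{eq:rates}
\sum_{i\ne a}v_i(t)\,c_{ij}(t\e_i)=v_j(t)-\e_j-\zeta\qquad(j\in[n]).
\end{equation}
Let $\rv(t,y)$ be the vector with $a$-th entry $y$ and with $j$-th entry $t\e_j$ for $j\ne a$. Take $\tau>0$ so small that
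\[
\tau<\zeta,\qquad \tau V<\zeta\min_i\e_i,\qquad n^2V^2\tau\le\zeta .
\]
We claim that for all $t\in[\zeta,1]$ and $y\ge0$,
\begin{equation}\label{eq:sweep}
N_a\big(\rv(t,y)\big)\le N_a\Big(\rv\big(t-\tau,\ y+\tau(v_a(t)-\e_a)\big)\Big).
\end{equation}

To prove this, start from $\rv(t,y)$ and apply Lemma~\ref{lem:step} once for each $i\ne a$, in any order, lowering the current $i$-th entry by $\tau v_i(t)$. Before its turn that entry is at least $t\e_i>\tau V$, so the step is permitted. One step changes each entry by at most $\tau V$. The interval of integration in the step for $i$ therefore lies within distance $n\tau V$ of $t\e_i$, and this step raises each entry $j\ne i$ by at most
\[
\tau v_i(t)\big(c_{ij}(t\e_i)+n\tau V\big).
\]
By~\eqref{eq:rates}, the increases received by entry $j$ add up to at most
\[
\tau\big(v_j(t)-\e_j-\zeta\big)+n^2V^2\tau^2\le\tau\big(v_j(t)-\e_j\big).
\]
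An entry $j\ne a$ is also lowered once by $\tau v_j(t)$, so its final value is at most $(t-\tau)\e_j$. The final value of entry $a$ is at most $y+\tau(v_a(t)-\e_a)$. Since $N_a$ is nondecreasing, \eqref{eq:sweep} follows.

Now let $\tau=(1-\zeta)/M$ for a large integer $M$. Starting from $\rv(1,\e_a)=\ev$, apply~\eqref{eq:sweep} at $t_k=1-k\tau$ for $k=0,\dots,M-1$. We arrive at $\rv(\zeta,y)$ with $y=\zeta\e_a+\tau\sum_kv_a(t_k)$. By~\eqref{eq:group},
\[
N_a(\ev)\le\zeta\sum_{j=1}^n\e_j+\tau\sum_{k=0}^{M-1}v_a(t_k).
\]
As $M\to\infty$, the last term tends to $\int_\zeta^1v_a(t)\,dt$. The matrices $(I-C(t))^{-1}$ are bounded on $[0,1]$, so letting $\zeta\to0$ gives~\eqref{eq:main}.\qed

\section{Appendix to \S\ref{sec:relaxed}: Approximate and Gaussian Privacy}\label{app:gauss}

\subsection{Proof of Theorem~\ref{thm:gauss}(a)}

The bound on $\kappa_a(\ev)$ is Corollary~\ref{cor:two}(a), applied to $t\ev$. For the first assertion, write $\kappa=\kappa_a(\ev)$ and let $h$ be the density of $H$. If $p_S$ takes the value $0$ or $1$, it is constant and there is nothing to prove. Otherwise $u=H^{-1}(p_S)$ is a real function on $\X$ that changes by at most $\e_i$ when record $i$ changes. Define $u_0$ and $u_1$ by $H(u_k)=\mu^k(H(u))$. Using only this property of $u$, we show that $u_1-u_0\le\kappa$.

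We may assume that $u_1>u_0$. Put
\[
\lambda=\frac{\ln h(u_1)-\ln h(u_0)}{u_1-u_0}.
\]
Replacing $H(y)$ by $1-H(-y)$ and $u$ by $-u$, and exchanging $z_0$ and $z_1$, preserves $u_1-u_0$ and changes the sign of $\lambda$. So we may also assume that $\lambda\ge0$.

Let $g(y)=h(u_0)e^{\lambda(y-u_0)}$. The function $\ln(h/g)$ is concave and vanishes at $u_0$ and $u_1$. Hence $g\le h$ on $[u_0,u_1]$, $g\ge h$ elsewhere, and $h/g$ is nonincreasing on $[u_1,\infty)$. Let $\psi$ be an antiderivative of $\min(g,h)$. Then $H-\psi$ is nondecreasing, and it is constant on $(-\infty,u_0]$ and on $[u_1,\infty)$. Its minimum is thus attained at $u_0$ and its maximum at $u_1$. Together with $H(u_k)=\mu^k(H(u))$, this gives
\begin{equation}\label{eq:psi}
\mu^1(\psi(u))\ge\psi(u_1),\qquad\mu^0(\psi(u))\le\psi(u_0).
\end{equation}

Suppose first that $\lambda>0$. Choose the antiderivative with $\psi(u_0)=g(u_0)/\lambda$, so that $\psi=g/\lambda$ on $[u_0,u_1]$. We claim that $0<\psi'\le\lambda\psi$ on all of $\R$. For $y\le u_1$ this holds because $\psi(y)\ge g(y)/\lambda\ge\psi'(y)/\lambda$. For $y>u_1$, the monotonicity of $h/g$ gives
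\[
\psi(y)=\int_{-\infty}^{u_1}g(s)\,ds+\int_{u_1}^yh(s)\,ds\ \ge\ \frac{h(y)}{g(y)}\int_{-\infty}^yg(s)\,ds=\frac{\psi'(y)}{\lambda}.
\]
So $\psi$ is positive and $\ln\psi$ is $\lambda$-Lipschitz, which implies $\psi(u)\in\Lambda(\lambda\ev)$. By~\eqref{eq:psi},
\[
e^{\lambda(u_1-u_0)}=\frac{\psi(u_1)}{\psi(u_0)}\le\frac{\mu^1(\psi(u))}{\mu^0(\psi(u))}\le e^{N_a(\lambda\ev)}\le e^{\lambda\kappa}.
\]

Suppose instead that $\lambda=0$. Then $\psi/h(u_0)$ is $1$-Lipschitz, and it has slope $1$ on $[u_0,u_1]$. With $w=\psi(u)/h(u_0)$, we have $e^{tw}\in\Lambda(t\ev)$ for all $t>0$. Hence $\ln\mu^1(e^{tw})-\ln\mu^0(e^{tw})\le t\kappa$. Dividing by $t$ and letting $t\to0$ gives $\mu^1(w)-\mu^0(w)\le\kappa$. By~\eqref{eq:psi}, the left side is at least $u_1-u_0$.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}(b)}

Fix $t>0$, $f\in\Lambda(t\ev)$ and $z_0,z_1$. For $R>0$, consider the two-outcome mechanism whose first outcome has probability
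\[
p_R(x)=\Phi\Big(-R+\frac{\ln f(x)}{R}\Big).
\]
By the symmetry of $\Phi$, this mechanism is $(\Phi,t\ev/R)$-private. For each real $y$, the ratio $\Phi(-R+y/R)/\Phi(-R)$ tends to $e^y$ as $R\to\infty$. Therefore $\mu^k(p_R)/\Phi(-R)\to\mu^k(f)$. Since $\Phi$ is increasing, the same limit also shows that
\[
\Phi^{-1}\big(\mu^k(p_R)\big)=-R+\frac{\ln\mu^k(f)+o(1)}{R}\qquad(k=0,1).
\]
By hypothesis, the value for $k=1$ exceeds the value for $k=0$ by at most $t\kappa/R$. Multiplying by $R$ and letting $R\to\infty$ gives $\ln\mu^1(f)-\ln\mu^0(f)\le t\kappa$. Hence $N_a(t\ev)\le t\kappa$ for every $t>0$.\qed

\end{document}
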